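# The limits of lower stability for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dai and Linh proved lower continuity of the solution maps of parametric Minty and Stampacchia vector equilibrium problems. They assume continuous compact convex constraints, a cone-semicontinuous objective with a strict quasiconcavity property, and at least two solutions at every parameter. We determine what remains when their other hypotheses are kept but only one solution is guaranteed.

Let the feasible sets lie in $\mathbb R^d$. On a Polish parameter space without isolated points, lower continuity holds generically for all such objectives if and only if the feasible set is strictly convex at generic parameters. Otherwise, some uniquely solvable problem has a solution that is discontinuous throughout an open set. For $d\ge2$, the solution map is always of lower Borel class $\lceil d/2\rceil+1$, where class $0$ means lower continuity. This number cannot be reduced, even for a fixed feasible set, one real parameter and unique solutions. On a fixed polytope the class is at most two. On compact convex subsets of Hilbert space there is no countable bound.

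**Key words:** Vector equilibrium problem, Lower stability, Generic stability, Borel class, Cone-semicontinuity

## 1. INTRODUCTION

Vector equilibrium problems give a common form to multicriteria optimization problems and vector variational inequalities [1]. When the data depend on a parameter, one wants to know whether a solution survives small perturbations, that is, whether the solution map is lower continuous.

Gong [2] obtained this property for continuous monotone objectives. Kimura and Yao [3] used strict proper quasiconvexity, and Anh [4] used the solvability of an auxiliary problem. Dai and Linh [5, Theorems 4.1 and 4.2] need only one-sided cone-semicontinuity and a strict quasiconcavity condition, but they require at least two solutions. To cover a unique solution, they return to two-sided cone-continuity [5, Theorems 4.7 and 4.8].

One might hope that, without two solutions, lower continuity still holds at most parameters. Such conclusions usually come from Fort's theorem [6]; see [7] for a recent instance. That theorem needs an upper continuous solution map, as supplied by Berge's maximum theorem and its extensions [8, 9]. Under the one-sided hypotheses of [5], the graph of the solution map is only a $G_\delta$ set, and functions with $G_\delta$ graphs can have arbitrarily high Borel class.

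This paper determines how much stability convexity restores. We first characterize the constraint maps for which lower continuity holds generically. We then find the worst possible Borel class of the solution map, under the hypotheses of [5] with "at least two solutions" replaced by "at least one".

| Compact convex feasible sets | Worst class |
|---|---|
| strictly convex, in $\mathbb R^d$ | $1$ |
| a fixed polytope of dimension at least two | $2$ |
| arbitrary, in $\mathbb R^d$ with $d\ge 2$ | $\lceil d/2\rceil+1$ |
| arbitrary, in $\ell^2$ | no countable bound |

For a unique solution depending on a real parameter, the class is the number of successive pointwise limits needed to reach it from continuous functions. To our knowledge, neither the dimension bound nor the matching examples were known, even for scalar parametric maximization.

We use the scalarization of Gerth and Weidner [10] and standard descriptive set theory [11]. Building an objective with a prescribed solution map is in the spirit of Komiya's inverse maximum theorem [12], which concerns upper continuous maps and continuous objectives. We also use the classical observation that a convex function remains convex when its values at extreme points are raised.

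Section 2 collects definitions and tools, and Section 3 treats generic stability. Section 4 proves the upper bound on the class, and Section 5 proves that it is attained.

## 2. PRELIMINARIES

Let $\Lambda$ be a metric space and $X\subset\mathbb R^d$. Let $Y\neq\{0\}$ be a Hausdorff topological vector space, $C\subset Y$ a closed convex pointed cone, and $e\in\operatorname{int}C$. For $K:\Lambda\rightrightarrows X$ and $f:X\times X\times\Lambda\to Y$, the Minty problem (PMEP) and the Stampacchia problem (PSEP) have the solution sets
$$\Omega(\lambda)=\{x\in K(\lambda): f(y,x,\lambda)\notin\operatorname{int}C\ \ \forall y\in K(\lambda)\},$$
$$\Psi(\lambda)=\{x\in K(\lambda): f(x,y,\lambda)\notin-\operatorname{int}C\ \ \forall y\in K(\lambda)\}.$$

We write $\operatorname{ri}$ for relative interior and $1_A$ for the $0$–$1$ indicator of $A$. A convex set is *strictly convex* if its relative boundary contains no nondegenerate segment. A *rational polytope* is the convex hull of finitely many rational points. The Borel classes are denoted by $\Sigma^0_n$ and $\Pi^0_n$; thus $\Sigma^0_1$, $\Sigma^0_2$ and $\Pi^0_2$ consist of the open, $F_\sigma$ and $G_\delta$ sets.

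**Definition 2.1.** A set-valued map $S$ on $\Lambda$ is of

(a) *lower class $n$* if $\{\lambda:S(\lambda)\cap O\ne\emptyset\}\in\Sigma^0_{n+1}$ for every open $O$;

(b) *upper class $n$* if $\{\lambda:S(\lambda)\subset O\}\in\Sigma^0_{n+1}$ for every open $O$.

For $n=0$ these are lower continuity (l.c.) and upper continuity (u.c.), and $S$ is continuous if both hold. For single-valued maps the two notions coincide, and we say *class $n$*.

**Definition 2.2.** A map $h$ into $Y$ is

(a) *$C$-usc* if, for every point $p$ and neighborhood $W$ of $0$, one has $h(p')\in h(p)+W-C$ for all $p'$ near $p$, and *$C$-lsc* if $-h$ is $C$-usc;

(b) *strictly $D$-quasiconcave*, for a set $D\subset Y$, if for all $a\in Y$, $x_1\ne x_2$ and $0<t<1$,
$$h(x_1),h(x_2)\in a+D\ \Longrightarrow\ h(tx_1+(1-t)x_2)\in a+\operatorname{int}D.$$

Our assumptions for (PMEP) are as follows.

- **(A1)** $K$ is continuous, with nonempty compact convex values.
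- **(A2)** $f$ is $C$-usc on $X\times X\times\Lambda$.
- **(A3)** For $\lambda\in\Lambda$ and $y\in K(\lambda)$, the map $f(y,\cdot,\lambda)$ is strictly $(Y\setminus\operatorname{int}C)$-quasiconcave on $K(\lambda)$.
- **(A4)** $\Omega(\lambda)\neq\emptyset$ for every $\lambda$.

Theorem 4.1 of [5] has the same hypotheses, with two solutions required in (A4). Replacing $f(x,y,\lambda)$ by $-f(y,x,\lambda)$ exchanges the two problems and turns (A2) and (A3) into the hypotheses of [5, Theorem 4.2]. Hence every result below has an equivalent form for (PSEP).

**Lemma 2.3.** (See [11, Sections 22 and 24] and [13].)

(a) A composition of maps of classes $m$ and $n$ is of class $m+n$.

(b) A map of class $1$ from a Polish space into $\mathbb R^m$ is continuous at every point of a dense $G_\delta$ set.

(c) An u.c. map from a metric space to the nonempty compact subsets of $\mathbb R^m$ has a selection of class $1$.

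(d) For every $n\ge1$, the Cantor set $\Delta$ has a subset in $\Sigma^0_n\setminus\Pi^0_n$.

Put $\zeta(v)=\min\{t:v+te\in C\}$. This function is continuous [10]. It satisfies $\zeta(v+te)=\zeta(v)-t$ and $\zeta(v+c)\le\zeta(v)$ for $c\in C$, and
$$Y\setminus\operatorname{int}C=\{\zeta\ge0\},\qquad \operatorname{int}(Y\setminus\operatorname{int}C)=\{\zeta>0\}.$$
Define
$$g(x,y,\lambda)=\zeta(f(y,x,\lambda)),\qquad \varphi(x,\lambda)=\inf_{y\in K(\lambda)}g(x,y,\lambda),$$
$$U_r(\lambda)=\{x\in K(\lambda):\varphi(x,\lambda)>r\}.$$
Then $\Omega(\lambda)=\{x\in K(\lambda):\varphi(x,\lambda)\ge0\}$.

**Lemma 2.4.** *Assume (A1)–(A4).*

*(a) The functions $g$ and $\varphi$ are lower semicontinuous, and strictly quasiconcave in $x$ on $K(\lambda)$ (for $g$, when $y\in K(\lambda)$). Each $U_r$ is l.c.*

*(b) The set $\Lambda_+=\{\lambda:U_0(\lambda)\ne\emptyset\}$ is open, and $\Omega$ is l.c. at each of its points.*

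*(c) For $\lambda\in\Lambda_0:=\Lambda\setminus\Lambda_+$, one has $\Omega(\lambda)=\{\bar x(\lambda)\}$, where $\bar x(\lambda)$ is the unique maximizer of $\varphi(\cdot,\lambda)$ on $K(\lambda)$. The maximum is $0$.*

*Proof.* The properties of $g$ follow from (A2) and from (A3) with $a=-re$, $r\in\mathbb R$. Since $K$ is u.c. with compact values, $\varphi$ is lower semicontinuous and the infimum is attained. Choosing a minimizing $y$ at $tx_1+(1-t)x_2$ gives strict quasiconcavity of $\varphi$. Lower continuity of $K$ then gives that of $U_r$.

For $\lambda\in\Lambda_+$, strict quasiconcavity gives $U_0(\lambda)\subset\Omega(\lambda)\subset\operatorname{cl}U_0(\lambda)$, which proves (b). The midpoint of two distinct solutions lies in $U_0(\lambda)$, which together with (A4) proves (c). ∎

Part (b) is essentially the argument of [5]. Our subject is the behavior on $\Lambda_0$.

Whenever a function $\varphi(\cdot,\lambda)$ has a unique maximizer $\bar x(\lambda)$ on $K(\lambda)$, with value $v(\lambda)$, define $U_r(\lambda)$ as above and put
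$$Z(\lambda)=\bigcap_{r<v(\lambda)}\operatorname{cl}U_r(\lambda).$$

**Lemma 2.5.** *Let $K(\lambda)$ be compact and convex. Let $\varphi(\cdot,\lambda)$ be lower semicontinuous and quasiconcave, with a unique maximizer. Then $Z(\lambda)$ is a compact convex set containing $\bar x(\lambda)$. Either $Z(\lambda)=\{\bar x(\lambda)\}$ or $Z(\lambda)\cap\operatorname{ri}K(\lambda)=\emptyset$.*

*Proof.* The first assertion is clear. Omit $\lambda$, and suppose that both alternatives fail. By convexity there is $z\in Z\cap\operatorname{ri}K$ with $z\ne\bar x$. Put $m=(\bar x+z)/2$ and fix $r<v$.

The set $U_r$ is convex, is open in $K$, and contains $\bar x$. It therefore contains a point $x'$ of the open segment $(\bar x,m)$. Since $x'\in\operatorname{ri}K$, this point is interior to $U_r$ in $\operatorname{aff}K$. As $z\in\operatorname{cl}U_r$, we get $m\in[x',z)\subset U_r$. This holds for every $r<v$, so $m$ is a second maximizer, a contradiction. ∎

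Our examples are built from the following functions.

**Definition 2.6.** Let $K$ satisfy (A1). A *merit function* for a selection $\bar x$ of $K$ is an upper semicontinuous function $\psi:\mathbb R^d\times\Lambda\to[0,\infty)$ such that the restriction of $\psi(\cdot,\lambda)$ to $K(\lambda)$ is convex and vanishes exactly at $\bar x(\lambda)$.

We write $\rho(\lambda)=\max_{z\in K(\lambda)}|z|$, which is continuous under (A1).

**Lemma 2.7.** *If $\bar x$ has a merit function, there is an $f$ satisfying (A2)–(A4) with $\Omega(\lambda)=\{\bar x(\lambda)\}$ for all $\lambda$. One can take $f(y,x,\lambda)=\tilde\psi(x,\lambda)e$, where $\tilde\psi$ is a merit function that is strictly convex in $x$ on $K(\lambda)$.*

*Proof.* Put
$$h_n(z,\lambda)=\psi(z,\lambda)+\frac{|z|^2-\rho(\lambda)^2}{n},\qquad \tilde\psi=\sum_{n\ge1}2^{-n}\max\{h_n,0\}.$$
The series converges locally uniformly, so $\tilde\psi$ is upper semicontinuous. On $K(\lambda)$ it is convex and vanishes at $\bar x(\lambda)$. At any other $z\in K(\lambda)$ we have $h_n(z,\lambda)>0$ for large $n$.

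Let $z$ be a proper convex combination of two distinct points of $K(\lambda)$. If $z\ne\bar x(\lambda)$, the convexity inequality at $z$ is strict for every term with $h_n(z,\lambda)>0$, because $h_n$ is strictly convex. If $z=\bar x(\lambda)$, it is strict because $\tilde\psi$ is positive at both endpoints.

Upper semicontinuity of $\tilde\psi$ gives (A2). The identity $\zeta(\tilde\psi e-a)=\zeta(-a)-\tilde\psi$ gives (A3) and the asserted solution sets. ∎

**Lemma 2.8.** *Let $K$ satisfy (A1), and let $\theta=(\theta_m)$ be a sequence of continuous selections of $K$. The function*
$$\psi_\theta(z,\lambda)=\sum_{n\ge1}2^{-n}\operatorname{dist}\big(z,\operatorname{conv}\{\theta_m(\lambda):m\ge n\}\big)$$
*is upper semicontinuous and convex in $z$. Its zeros form the convex hull of the cluster points of $(\theta_m(\lambda))$. In particular, every pointwise limit of continuous selections has a merit function.*

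*Proof.* Each distance is convex in $z$ and is at most $|z|+\rho(\lambda)$. It is an infimum, over finitely supported convex weights, of continuous functions of $(z,\lambda)$. This proves the first assertion.

The zero set is $\bigcap_n\operatorname{cl}\operatorname{conv}\{\theta_m(\lambda):m\ge n\}$. It equals the convex hull of the compact cluster set, because every neighborhood of that set contains a tail of the sequence. ∎

We also use the following fact. A nonnegative convex function on a face of a convex set remains convex when extended by zero to the whole set.

## 3. GENERIC LOWER STABILITY FOR MINTY AND STAMPACCHIA VECTOR EQUILIBRIUM PROBLEMS

We begin with a case in which the two-solution assumption never holds and is not needed.

**Proposition 3.1.** *For the problem (PMEP), assume (A1)–(A4) and $f(x,x,\lambda)=0$ for all $x\in K(\lambda)$. Then $\Omega$ is single-valued and continuous.*

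*Proof.* If $y$ were the midpoint of two distinct solutions, strict quasiconcavity would give $g(y,y,\lambda)>0$. So the solution $\bar x(\lambda)$ is unique.

If $\bar x$ is discontinuous at $\lambda$, there are $\lambda_n\to\lambda$ with $x_n:=\bar x(\lambda_n)\to x'\in K(\lambda)$ and $x'\ne x:=\bar x(\lambda)$. Put $y=(x+x')/2$ and $z=(x+y)/2$. Since $g(x,y,\lambda)\ge0=g(y,y,\lambda)$, we have $g(z,y,\lambda)>0$.

Choose $z_n\in K(\lambda_n)$ tending to $z$, and put $y_n=(2z_n+x_n)/3$, which tends to $y$. For large $n$ we have $z_n\ne x_n$, $g(z_n,y_n,\lambda_n)>0$ and $g(x_n,y_n,\lambda_n)\ge0$. Hence $g(y_n,y_n,\lambda_n)>0$, a contradiction. ∎

For the general objectives of [5], generic stability depends on the shape of the feasible sets.

**Theorem 3.2.** *For the problem (PMEP), assume that $\Lambda$ is a Polish space without isolated points and that $K$ satisfies (A1).*

*(a) If $K(\lambda)$ is strictly convex for all $\lambda$ in a residual set, then for every $f$ satisfying (A2)–(A4), the map $\Omega$ is l.c. at all points of a residual set.*

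*(b) Otherwise, there are a nonempty open set $V\subset\Lambda$ and an $f$ satisfying (A2)–(A4) such that $\Omega$ is single-valued and is discontinuous at every point of $V$. If $K$ is constant, one can take $V=\Lambda$.*

*Proof.* (a) For a rational $r<0$ and a rational polytope $F$, the set
$$R(r,F)=\{\lambda:U_r(\lambda)\subset F\}$$
is closed by Lemma 2.4. The union $N$ of the boundaries of these sets is meagre. Let $\lambda\notin N$ and let $K(\lambda)$ be strictly convex. By Lemma 2.4(b), we may assume $\lambda\in\Lambda_0$. Lemma 2.5 then gives $Z(\lambda)=\{\bar x(\lambda)\}$.

If $O$ is a neighborhood of $\bar x(\lambda)$, compactness yields $r$ and $F\subset O$ with $\lambda\in R(r,F)$. Since $\lambda\notin N$, all nearby $\lambda'$ satisfy $\emptyset\ne\Omega(\lambda')\subset U_r(\lambda')\subset O$.

(b) *Step 1: boundary segments.* Let $P_\lambda$ be the nearest-point projection onto $K(\lambda)$; it is jointly continuous. For $n\ge1$ and $q\in\mathbb Q^d$, put $c(\lambda)=P_\lambda q$. Let $M(\lambda)$ consist of the triples $(u,a,b)$ with $|u|=1$, $a,b\in K(\lambda)$, $|a-b|\ge1/n$ and
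$$\langle u,a\rangle=\langle u,b\rangle=\max_{z\in K(\lambda)}\langle u,z\rangle\ge\langle u,c(\lambda)\rangle+1/n.$$
The map $M$ has closed graph and is locally bounded, so it is u.c. and its domain is closed. As $(n,q)$ varies, these domains cover the nonmeagre set where $K(\lambda)$ is not strictly convex. Fix $(n,q)$ whose domain contains a nonempty open set $V$. For constant $K$, take $V=\Lambda$.

By Lemma 2.3, $M$ has a selection $\sigma=(u(\cdot),a(\cdot),b(\cdot))$ on $V$ that is continuous at every point of a dense $G_\delta$ set $G\subset V$. After removing a countable dense set from $G$, we may assume that $V\setminus G$ is also dense in $V$.

Let $\Gamma$ be the map whose graph is the closure of the graph of $\sigma$ over $V$. It is u.c. with compact values, $\Gamma(\lambda)\subset M(\lambda)$, and $\Gamma(\lambda)=\{\sigma(\lambda)\}$ on $G$. Define
$$p(z,\lambda)=\max_{(u,a,b)\in\Gamma(\lambda)}1_{\{\langle u,z-a\rangle=0\}}\,|z-a|.$$
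This function is upper semicontinuous. It is convex on $K(\lambda)$, since each function under the maximum is a nonnegative convex function on a face, extended by zero.

*Step 2: continuous approximations.* Write $V\setminus G=\bigcup_{k\ge1}N_k$, with $N_k$ increasing and closed in $V$. Put $\tau=0$ on $G$ and $\tau(\lambda)=1/\min\{k:\lambda\in N_k\}$ elsewhere. Then $\tau$ is upper semicontinuous, so it is a pointwise limit of continuous functions $\tau_m:V\to(0,1]$.

For each $k$, take a locally finite partition of unity $(\chi_i)$ on $V$ with supports of diameter less than $1/k$, and choose $\lambda_i\in\operatorname{supp}\chi_i$. Put $\tilde a(\lambda,1/k)=\sum_i\chi_i(\lambda)a(\lambda_i)$, and interpolate linearly in the second variable. For $0<t\le1$, set
$$a^*(\lambda,t)=(1-t)P_\lambda\tilde a(\lambda,t)+tc(\lambda),$$
and define $b^*$ from $b(\cdot)$ in the same way. These maps are continuous and take values in $K(\lambda)$. For $\lambda\in G$,
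$$a^*(\lambda',t)\to a(\lambda),\quad b^*(\lambda',t)\to b(\lambda)\qquad\text{as }(\lambda',t)\to(\lambda,0).\tag{1}$$
For every $\lambda\in V$ and $(u,a,b)\in\Gamma(\lambda)$,
$$\langle u,b^*(\lambda,t)-a\rangle\le-t/n<0.\tag{2}$$

*Step 3: the merit function.* Let $\theta'_m(\lambda)=b^*(\lambda,\tau_m(\lambda))$. Let $\theta$ interlace this sequence with $a^*(\lambda,\tau_m(\lambda))$. Put
$$\psi_V=\psi_\theta+\tau\psi_{\theta'}+p.$$
For $\lambda\in G$, the first term vanishes exactly on $[a(\lambda),b(\lambda)]$, and the second is zero. On this segment the third equals $|z-a(\lambda)|$. For $\lambda\notin G$, the second term vanishes only at $b^*(\lambda,\tau(\lambda))$. The first vanishes there too, and so does the third, by (2). Thus $\psi_V$ is a merit function on $V$ for
$$\bar x(\lambda)=\begin{cases}a(\lambda),&\lambda\in G,\\ b^*(\lambda,\tau(\lambda)),&\lambda\in V\setminus G.\end{cases}$$

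If $V\ne\Lambda$, put $\psi=\operatorname{dist}(\lambda,\Lambda\setminus V)\psi_V$ over $V$ and $\psi=|z-c(\lambda)|$ elsewhere. Since $\psi_V\le3(|z|+\rho(\lambda))$, this is a merit function on $\Lambda$. Lemma 2.7 supplies $f$.

*Step 4: discontinuity.* If $\lambda\in G$, take $\lambda_i\to\lambda$ in $V\setminus G$. Then $\tau(\lambda_i)\to0$, and (1) gives $\bar x(\lambda_i)\to b(\lambda)\ne\bar x(\lambda)$.

If $\lambda\in V\setminus G$, take $\lambda_i\to\lambda$ in $G$ with $\sigma(\lambda_i)\to(u,a,b)\in\Gamma(\lambda)$. Then $\bar x(\lambda_i)\to a$, and $a\ne\bar x(\lambda)$ by (2). ∎

**Example 3.3.** Let $\Lambda=[0,1]$ and $K\equiv[0,1]^2$. Let $\tau$ be Thomae's function, equal to $1/q$ at a reduced fraction with denominator $q$ and to $0$ at irrationals. In Step 3, use $a^*=(0,t)$, $b^*=(1,t)$ and $p(z)=1_{\{z_2=0\}}|z_1|$. The resulting problem satisfies (A1)–(A4). Its unique solution is $(0,0)$ at irrational $\lambda$ and $(1,\tau(\lambda))$ at rational $\lambda$, so it is nowhere continuous.

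## 4. THE BOREL CLASS OF THE SOLUTION MAPS

Put
$$\beta(0)=0,\qquad\beta(1)=1,\qquad\beta(d)=\lceil d/2\rceil+1\quad(d\ge2).$$
We bound the class by restricting the problem to $\operatorname{aff}Z(\lambda)$. On suitable pieces of $\Lambda$, a drop of one dimension costs nothing, and a larger drop costs one class. Restriction does not preserve lower continuity of $K$, so the induction uses only upper continuity.

A *$j$-chart of class $n$* on $A\subset\Lambda$ is a family of affine maps $L_\lambda:\mathbb R^j\to\mathbb R^d$ whose coefficients are of class $n$ on $A$, such that $\pi\circ L_\lambda=\mathrm{id}$ for a fixed coordinate projection $\pi$.

**Lemma 4.1.** *Let $S:\Lambda\rightrightarrows\mathbb R^d$ be of upper class $n$, with nonempty compact convex values. Then $\{\lambda:\dim S(\lambda)=j\}$ is a countable union of $\Pi^0_{n+2}$ sets, each carrying a $j$-chart of class $n$ with $L_\lambda(\mathbb R^j)=\operatorname{aff}S(\lambda)$.*

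*Proof.* Fix a coordinate projection $\pi$ onto $\mathbb R^j$ and affinely independent rational points $b_0,\dots,b_j$. The set of $\lambda$ for which $S(\lambda)$ meets every $\pi^{-1}(b_i)$ is $\Pi^0_{n+1}$. The union of these countably many sets is $\{\dim S\ge j\}$, which is therefore $\Sigma^0_{n+2}$. Removing $\{\dim S\ge j+1\}$ from each gives the required $\Pi^0_{n+2}$ sets.

On such a set, $\pi$ maps $\operatorname{aff}S(\lambda)$ bijectively onto $\mathbb R^j$. Let $L_\lambda$ be the inverse. For closed $F$, we have $L_\lambda b_i\in F$ exactly when $S(\lambda)$ meets $F\cap\pi^{-1}(b_i)$. Hence each $L_\lambda b_i$ is of class $n$. ∎

**Theorem 4.2.** *Let $\Lambda$ be a metric space, and assume that*

*(i) $K:\Lambda\rightrightarrows\mathbb R^d$ is u.c., with nonempty compact convex values;*

*(ii) $\varphi$ is a lower semicontinuous real function on the graph of $K$;*

*(iii) each $\varphi(\cdot,\lambda)$ is quasiconcave and has exactly one maximizer $\bar x(\lambda)$.*

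*Then $\bar x$ is of class $\beta(d)$.*

*Proof.* We use induction on $d$; the case $d=0$ is trivial. Let $O\subset\mathbb R^d$ be open.

If $d=1$, then $\bar x(\lambda)\in O$ exactly when there are rationals $r$ and $p<q$, with $(p,q)\subset O$, such that $U_r(\lambda)$ meets $(p,q)$ and contains neither $p$ nor $q$. The first condition defines an $F_\sigma$ set, since the projection from the graph of $K$ to $\Lambda$ is a closed map. Each of the other two defines the complement of a locally closed set, hence also an $F_\sigma$ set. So $\bar x$ is of class $1$. Now let $d\ge2$.

*Step 1: restriction.* Suppose that $j<d$ and that $A$ carries a $j$-chart of class $n$ with $\bar x(\lambda)\in L_\lambda(\mathbb R^j)$. We claim that $\bar x|_A$ is of class $\beta(j)+n$.

On the metric space $\Lambda'=\{(\lambda,L_\lambda):\lambda\in A\}$, put
$$K'(\lambda,L)=L^{-1}(K(\lambda)),\qquad\varphi'(w,\lambda,L)=\varphi(Lw,\lambda).$$
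The map $K'$ has closed graph. It is locally bounded because $K'(\lambda,L)\subset\pi K(\lambda)$. Thus (i)–(iii) hold in dimension $j$, and $(\lambda,L)\mapsto\bar x(\lambda)$ is of class $\beta(j)$ on $\Lambda'$. The map $\lambda\mapsto(\lambda,L_\lambda)$ is of class $n$, since the space of affine maps has a countable base. Lemma 2.3(a) proves the claim.

Lemma 4.1, applied to $K$, covers $\Lambda$ by countably many $G_\delta$ sets on which $\dim K$ is constant. Since $\beta(d)\ge2$, it suffices to treat each set separately. The claim handles those with $\dim K<d$. We may therefore assume that every $K(\lambda)$ has nonempty interior.

*Step 2: $Z$ is of upper class $1$.* Fix rationals $r$ and $t\in(0,1)$, rational polytopes $P$ and $F$ with $F\subset O$, and a rational point $p\in P$. Put $h(w)=p+t(w-p)$. Consider the conditions
$$P\subset K(\lambda),\qquad\varphi(w,\lambda)\le r\ \text{ for all }w\in P\setminus h(F),\tag{3}$$
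$$\varphi(p,\lambda)>r,\qquad h(K(\lambda))\subset\operatorname{int}P.\tag{4}$$
Condition (3) defines a closed set, and (4) defines a relatively open subset of it. Together they define an $F_\sigma$ set.

If they hold, then $r<v(\lambda)$. For $w\in U_r(\lambda)$, convexity gives $h(w)\in U_r(\lambda)\cap P\subset h(F)$. Hence $U_r(\lambda)\subset F$, and so $Z(\lambda)\subset O$.

Conversely, let $Z(\lambda)\subset O$. By compactness and convexity, choose $F\subset O$ and $r<v(\lambda)$ with $\operatorname{cl}U_r(\lambda)\subset\operatorname{int}F$. Choose a rational $p\in U_r(\lambda)\cap\operatorname{int}K(\lambda)$. For $t$ close to $1$ we have $U_r(\lambda)\subset h(F)$. The compact convex set $h(K(\lambda))$ lies in $\operatorname{int}K(\lambda)$, so it lies in the interior of a rational polytope $P\subset K(\lambda)$. Then (3) and (4) hold.

Thus $\{\lambda:Z(\lambda)\subset O\}$ is $F_\sigma$ for every open $O$. By Lemma 2.5, $\dim Z(\lambda)\le d-1$ everywhere.

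*Step 3: the case $1\le\dim Z\le d-2$.* Here $d\ge3$, so $\beta(d)\ge3$. Lemma 4.1 covers these parameters by countably many sets in $\Pi^0_3\subset\Sigma^0_{\beta(d)+1}$, each carrying a chart of class $1$ onto $\operatorname{aff}Z(\lambda)$. By Step 1, $\bar x$ is of class $\beta(d-2)+1\le\beta(d)$ on each of them.

*Step 4: the case $\dim Z=d-1$.* Fix a coordinate projection $\pi$ onto $\mathbb R^{d-1}$ and affinely independent rational points $b_1,\dots,b_d$. Fix also a rational $r$ and closed segments $I_i\subset\pi^{-1}(b_i)$ with rational endpoints. Put
$$S_i(\lambda)=\{w\in K(\lambda)\cap I_i:\varphi(w,\lambda)\le r\}.$$
Let $A$ be the set of $\lambda$ for which each $S_i(\lambda)$ is a single point $z_i(\lambda)$ belonging to $Z(\lambda)$.

Each $S_i$ has closed graph and values in a fixed compact set. It is therefore a singleton on a $G_\delta$ set, and $z_i$ is continuous there. The condition $z_i(\lambda)\in Z(\lambda)$ says that, for every closed rational ball $B$, either $z_i(\lambda)\notin\operatorname{int}B$ or $Z(\lambda)\cap B\ne\emptyset$. By Step 2, $A$ is a $G_\delta$ set.

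On $A$, the points $z_i(\lambda)$ are affinely independent, so they span $\operatorname{aff}Z(\lambda)$. The equations $L_\lambda b_i=z_i(\lambda)$ define a chart of class $0$. By Step 1, $\bar x|_A$ is of class $\beta(d-1)\le\beta(d)$.

We show that these countably many sets $A$ cover $\{\dim Z=d-1\}$. Fix such a $\lambda$ and omit it from the notation. By Lemma 2.5 and separation, $H=\operatorname{aff}Z$ is a supporting hyperplane of $K$. Choose $\pi$ injective on $H$. Choose affinely independent points $z_1,\dots,z_d\in\operatorname{ri}Z\setminus\{\bar x\}$ with rational projections, and a rational $r$ with $\max_i\varphi(z_i)\le r<v$. For $p\in U_r\cap\operatorname{int}K$,
$$\operatorname{int}\operatorname{conv}(Z\cup\{p\})\subset\operatorname{int}\operatorname{cl}U_r\subset U_r.$$
Near $z_i$, the set on the left coincides with the open half-space bounded by $H$ that contains $\operatorname{int}K$. Hence a sufficiently short rational segment $I_i\subset\pi^{-1}(\pi z_i)$ around $z_i$ gives $S_i=\{z_i\}$, as required.

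Finally, $\bar x^{-1}(O)$ is the union of $\{\lambda:Z(\lambda)\subset O\}$ and of its intersections with the countably many sets in Steps 3 and 4. All of these belong to $\Sigma^0_{\beta(d)+1}$. ∎

**Theorem 4.3.** *For the problem (PMEP) in $\mathbb R^d$, assume (A1)–(A4). Then $\Omega$ is of lower class $\beta(d)$. Moreover:*

*(a) it is of lower class $1$ if every $K(\lambda)$ is strictly convex, or if every $f(y,\cdot,\lambda)$ is also $C$-lsc;*

*(b) it is of lower class $2$ if $K$ is a fixed polytope.*

*Proof.* By Lemma 2.4, it suffices to consider $\bar x$ on the closed set $\Lambda_0$. Theorem 4.2 gives the first assertion.

In (a) we have $Z=\{\bar x\}$, by Lemma 2.5 in the first case and by upper semicontinuity of $\varphi(\cdot,\lambda)$ in the second. So $\bar x^{-1}(O)$ is the union of the closed sets $\Lambda_0\cap R(r,F)$ with $F\subset O$, defined in the proof of Theorem 3.2.

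For (b), let $G$ be a face of $K$, and put $Z_G=\bigcap_{r<0}\operatorname{cl}(U_r\cap G)$. We claim that
$$Z_G\cap\operatorname{ri}G=\{\bar x\}\cap\operatorname{ri}G.$$
The inclusion $\supset$ is clear. Suppose that the left side contains $z\ne\bar x$, and let $H$ be the face whose relative interior contains $(z+\bar x)/2$. Then $H$ contains $G$ and $\bar x$, so $[\bar x,z]\subset Z_H$. This contradicts Lemma 2.5 applied to $H$.

Consequently, for nonempty compact $F\subset\operatorname{ri}G$,
$$\bar x^{-1}(F)=\bigcap_{n\ge1}\{\lambda\in\Lambda_0:\exists w\in G,\ \operatorname{dist}(w,F)<1/n,\ \varphi(w,\lambda)>-1/n\},$$
which is a $G_\delta$ set. Every open subset of $K$ is a countable union of such sets $F$. ∎

## 5. SHARPNESS OF THE BOUND

Two constructions are needed. The first lets one block of the solution act as the parameter for the next block.

**Lemma 5.1.** *Let $K_1$ and $K_2$ be fixed compact convex sets in Euclidean spaces, and let $E$ be a closed set of extreme points of $K_1$. Suppose that $x_1:\Lambda\to E$ has a merit function on $K_1$ and that $h:E\to K_2$ has a merit function on $K_2$. Then $(x_1,h\circ x_1)$ has a merit function on $K_1\times K_2$.*

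*Proof.* If $\psi_1$ and $\psi_2$ are the given functions, put
$$\psi(z,w,\lambda)=\psi_1(z,\lambda)+1_E(z)\psi_2(w,z),$$
where the second term is zero for $z\notin E$. This term is upper semicontinuous because $E$ is closed and $\psi_2\ge0$.

It is also convex on $K_1\times K_2$. Indeed, if a proper convex combination has first component $z\in E$, then both endpoints have first component $z$. If $z\notin E$, the convexity inequality follows from nonnegativity. The only zero of $\psi$ is $(x_1(\lambda),h(x_1(\lambda)))$. ∎

The second construction encodes an arbitrary $\Sigma^0_3$ set in the plane. Write $\gamma(t)=(\cos t,\sin t)$ for $0\le t\le1$.

**Lemma 5.2.** *There are a compact convex set $Q\subset\mathbb R^2$, a closed set $E$ of its extreme points, and a relatively open set $M\subset E$ with the following property. For every $\Sigma^0_3$ set $A\subset\Delta$, some map $h:\Delta\to E$ has a merit function on $Q$ and satisfies $h^{-1}(M)=A$.*

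*Proof.* Define intervals $I_s=[a_s,b_s]$, with midpoints $r_s$, for all finite sequences $s$ of nonnegative integers. Start with $I_\emptyset=[0,1]$. Given $I_s$, choose pairwise disjoint nondegenerate closed intervals $I_{(s,i)}\subset(r_s,b_s)$ that converge to $r_s$ as $i\to\infty$. Put
$$M=\{\gamma(a_s)\}_s,\qquad E=\operatorname{cl}M,\qquad Q=\operatorname{conv}E.$$
Every point of $M$ is isolated in $E$, and $\gamma(r_s)\in E$. The intervals $[a_s,r_s]$ are pairwise disjoint, and $E$ misses each open arc $\gamma((a_s,r_s))$. Hence the chords $F_s=[\gamma(a_s),\gamma(r_s)]$ are pairwise disjoint faces of $Q$.

With summable weights $\varepsilon_s>0$, define
$$p(z)=\sum_s\varepsilon_s1_{F_s}(z)\,|z-\gamma(a_s)|.$$
This function is upper semicontinuous, and convex on $Q$.

Write $A=\bigcup_j\bigcap_nG_{j,n}$, with $G_{j,n}$ open and decreasing in $n$. Split each $G_{j,n}$ into disjoint clopen sets $G_{j,n,i}$, some of which may be empty. Enumerate the triples as $(j_m,n_m,i_m)$, and put
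$$\alpha_m(\lambda)=\begin{cases}j_m,&\lambda\in G_{j_m,n_m,i_m},\\ m,&\text{otherwise.}\end{cases}$$
The value $j$ occurs infinitely often exactly when $\lambda\in\bigcap_nG_{j,n}$. Thus $\lambda\in A$ if and only if $\liminf_m\alpha_m(\lambda)<\infty$.

Define the locally constant functions
$$c_{i,m}=\#\{l<m:\alpha_l=i\},\qquad s_m=(c_{0,m},\dots,c_{\alpha_m-1,m}),\qquad\theta_m=\gamma(a_{s_m}).$$
We determine the zeros of $\psi_\theta+p$.

Let $\lambda\notin A$. Then $\alpha_m\to\infty$, and each $c_{i,m}$ is eventually equal to some $c_i$. So $a_{s_m}$ converges to the point $\omega$ common to all the intervals $I_{(c_0,\dots,c_i)}$. This point lies in no $[a_s,r_s]$. The only zero is therefore $\gamma(\omega)\in E\setminus M$.

Let $\lambda\in A$, and put $j=\liminf_m\alpha_m$. For $i<j$, the counters $c_{i,m}$ are eventually equal to constants $c_i$, while $c_{j,m}\to\infty$. Put $s=(c_0,\dots,c_{j-1})$. For large $m$, either $s_m=s$, which happens infinitely often, or $s_m$ begins with $(s,c_{j,m})$. The cluster set of $(\theta_m)$ thus contains $\gamma(a_s)$ and is contained in $\{\gamma(a_s),\gamma(r_s)\}$. Because of $p$, the only zero is $\gamma(a_s)\in M$.

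Let $h(\lambda)$ be this unique zero. ∎

**Theorem 5.3.** *For every $d\ge1$ and every $(Y,C)$ as in Section 2, there is a problem (PMEP) satisfying (A1)–(A4) such that*

*(i) $\Lambda=[0,1]$ and $K$ is a fixed compact convex subset of $\mathbb R^d$;*

*(ii) the solution is unique at every parameter;*

*(iii) the solution map is of class $\beta(d)$ and is not of class $\beta(d)-1$.*

*Proof.* By Lemma 2.7 and Theorem 4.3, it suffices to find a map that has a merit function and is not of class $\beta(d)-1$.

For $d=1$, apply Lemma 2.8 to $\theta_m(\lambda)=\lambda^m$ with $K=[0,1]$. For $d=2$, use Example 3.3 and Lemma 2.3(b). Since $\beta(2k+1)=\beta(2k+2)=k+2$ for $k\ge1$, it remains to treat $d=2k+1$.

Identify $\Delta\subset[0,1]$ with $\{0,1\}^{\mathbb N}$. We recall a standard way of lowering the class of a set. A $\Sigma^0_{n+1}$ set $B\subset\Delta$, with $n\ge1$, is obtained from countably many open or closed sets $G_i$ by $n$ alternating countable unions and intersections. The map
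$$J(\lambda)=(1_{G_i}(\lambda))_i$$
is a pointwise limit of continuous maps $\Delta\to\Delta$. Applying the same operations to the clopen sets $\{\mu:\mu_i=1\}$ gives a $\Sigma^0_n$ set $B'$ with $B=J^{-1}(B')$.

Choose $B\subset\Delta$ in $\Sigma^0_{k+2}\setminus\Pi^0_{k+2}$. After $k-1$ such reductions, we have maps $J_1,\dots,J_{k-1}$ and a $\Sigma^0_3$ set $A$ such that
$$\lambda\in B\iff\mu_{k-1}\in A,\qquad\text{where }\mu_0=\lambda,\quad\mu_i=J_i(\mu_{i-1}).$$
Let $h$ be given by Lemma 5.2 for $A$, and let $\mathbb D$ be the closed unit disc.

By Lemma 2.8, each $\gamma\circ J_i$ has a merit function on $\mathbb D$. Its values lie in $\gamma(\Delta)$, a closed set of extreme points homeomorphic to $\Delta$. The function $1_M:E\to[0,1]$ also has a merit function, since the indicator of an open set is a pointwise limit of continuous functions into $[0,1]$.

Products of extreme points are extreme, and merit functions are preserved by continuous changes of parameter. Repeated use of Lemma 5.1 therefore gives a merit function $\psi$ for
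$$\bar x(\lambda)=\big(\gamma(\mu_1),\dots,\gamma(\mu_{k-1}),\,h(\mu_{k-1}),\,1_M(h(\mu_{k-1}))\big),\qquad\lambda\in\Delta,$$
on the set
$$K=\mathbb D^{k-1}\times Q\times[0,1]\subset\mathbb R^{2k+1}.$$

Fix $z_0\in K$, and put $\psi(z,\lambda)=\operatorname{dist}(\lambda,\Delta)|z-z_0|$ for $\lambda\in[0,1]\setminus\Delta$. This extends $\psi$ to a merit function with parameter space $[0,1]$.

On $\Delta$, the last coordinate of $\bar x$ is $1_B$. Hence
$$\Delta\cap\bar x^{-1}(\{z:z_d<1/2\})=\Delta\setminus B\notin\Sigma^0_{k+2},$$
and $\bar x$ is not of class $k+1$. ∎

**Remark 5.4.** In Stampacchia form, the objectives in Theorems 3.2(b) and 5.3 are $-\tilde\psi(x,\lambda)e$. They are strictly $C$-concave in $x$ and constant in $y$. They are also strictly monotone, in the sense that $f(x,y,\lambda)+f(y,x,\lambda)\in-\operatorname{int}C$ for distinct $x,y\in K(\lambda)$. Adding these properties to [5, Theorem 4.2] therefore does not replace the two-solution assumption.

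The objectives in Theorem 5.3 do not vanish identically on the diagonal, and for $d\ge2$ they are not continuous in $x$. Proposition 3.1 and Theorem 4.3(a) show that both features are unavoidable.

Finally, finite dimension is essential. Definition 2.1 extends in the usual way to countable ordinals.

**Proposition 5.5.** *There is a compact convex set $K\subset\ell^2$ with the following property. For every Borel set $B\subset[0,1]$, some problem (PMEP) with $X=K$ and $\Lambda=[0,1]$ satisfies (A1)–(A4) and has a unique solution whose first coordinate is $1_B(\lambda)$. In particular, no countable ordinal bounds the classes of these solution maps.*

*Proof.* Let $H=[0,1]^{\mathbb N}$. Take a dense sequence $(g_i)$ in the unit ball of the continuous functions on $H$, with $g_1$ the first coordinate. The map $\mu\mapsto(2^{1-i}\int g_i\,d\mu)_i$ identifies the probability measures on $H$, affinely and homeomorphically, with a compact convex set $K\subset\ell^2$.

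There is a finer Polish topology on $[0,1]$ in which $B$ is clopen [11, Theorem 13.1]. Embed the resulting space in $H$ by a map $h$ with first coordinate $1_B$. Its image is $G_\delta$, and $h^{-1}$ is continuous into the usual interval. So the graph of $h$ is $G_\delta$ in $[0,1]\times H$.

Write the complement of this graph as a union of closed sets $F_n$, and put
$$\psi(\mu,\lambda)=\sum_n2^{-n}(\delta_\lambda\otimes\mu)(F_n).$$
This function is upper semicontinuous by the portmanteau theorem. It is affine in $\mu$ and vanishes exactly at $\delta_{h(\lambda)}$. The proof of Lemma 2.7 applies with the norm of $\ell^2$. ∎

## CONCLUSION

The two-solution assumption in the lower stability theorems of Dai and Linh can be replaced by solvability when the feasible sets lie in $\mathbb R^d$ and the objective vanishes on the diagonal. For general objectives, even generic lower stability can fail on a fixed square. On Polish parameter spaces without isolated points, it is guaranteed exactly when the feasible sets are generically strictly convex. What always remains in dimension $d\ge2$ is lower Borel class $\lceil d/2\rceil+1$, and this bound is sharp in every such dimension.
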